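# SHARP BOUNDS ON THE NUMBER OF PIECES OF A NEARLY OPTIMAL CONTRACTUAL FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much profit a principal can lose by using a contract with only $m$ pieces, in the hidden action model with output in $[0,1]$ and nonnegative wages. The nodes are free, incentive compatibility is imposed exactly, and the first-order approach is not assumed. Under the monotone likelihood ratio condition, the worst-case loss has order $m^{-1/2}$ for a risk neutral agent and $m^{-2/3}$ for an agent whose inverse utility is smooth and strongly convex. These orders are the same for piecewise constant and piecewise linear contracts. We then drop the likelihood ratio condition and assume bounded wages, a smooth strongly concave utility, and densities that are bounded away from zero and have $r$ bounded derivatives. The worst-case loss is then of order $m^{-2\min\{r/3,1\}}$ for piecewise constant contracts and $m^{-2\min\{r/3,2\}}$ for piecewise linear ones, up to logarithmic factors at $r=3$ and $r=6$ respectively. None of the upper bounds depends on the action set or the cost function.

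*Key words and phrases.* Principal-agent model, piecewise linear contract, bilevel programming, monotone likelihood ratio, nonlinear approximation.

## 1. Introduction

This paper concerns the principal-agent model with hidden action of Mirrlees [1] and Holmström [2]. Its unknown is a wage function, whereas a contract that is computed or signed has finitely many terms. Zhu, Yu and Yang [3] proposed to design piecewise linear contracts and gave a homotopy method for the resulting Karush-Kuhn-Tucker system. In their experiments a few linear pieces did as well as thousands of constant ones. Two questions remain. How many pieces are needed to come within $\varepsilon$ of the optimal profit? When are linear pieces really better than constant ones?

The method of [3] rests on the first-order approach, which Rogerson [4] justified under the monotone likelihood ratio condition (MLRC) and a convexity condition on the distribution function; see also [5, 6]. When this approach is valid, the optimal wage is an explicit function of the score $\partial_af/f$. Otherwise, infinitely many incentive constraints may bind, and a small change in the contract may send the agent to a distant action. Solution methods for this case are given in [6, 7, 8, 9].

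Guarantees for simple contracts have mostly concerned a single linear piece. Dütting, Roughgarden and Talgam-Cohen [10] showed that linear contracts can lose a factor equal to the number of actions, even under MLRC. Chen, Chen, Deng and Huang [11] studied the loss from bounding the payments. In screening and auctions, the corresponding question about the size of a menu has a quantitative theory [12, 13]. We know of no earlier sharp bound on the number of pieces of a contract that is uniform over action sets.

We obtain the following orders for the worst-case loss with $m$ pieces and freely chosen nodes. Output lies in $[0,1]$, wages are nonnegative, and the principal may decline to hire.

| Densities | Agent | Constant pieces | Linear pieces |
|---|---|---|---|
| MLRC | risk neutral | $m^{-1/2}$ | $m^{-1/2}$ |
| MLRC | inverse utility $C^2$ and strongly convex | $m^{-2/3}$ | $m^{-2/3}$ |
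| bounded in $C^r$ and away from zero | bounded wages, $C^3$ utility with $v'>0>v''$ | $m^{-2\min\{r/3,1\}}$ | $m^{-2\min\{r/3,2\}}$ |

In the last row, our upper bound has an extra logarithmic factor when the two terms of the minimum are equal. Thus under MLRC, with the standard risk averse utilities, order $\varepsilon^{-3/2}$ pieces always suffice and are sometimes needed. For smooth densities, linear pieces improve the worst-case exponent exactly when $r>3$.

The number $3$ arises as follows. Suppose that smoothing an optimal contract at scale $1/m$ moves it by $\eta$ in $L^2$. This saves a risk premium of order $\eta^2$ and disturbs the incentive constraints by $m^{-r}\eta$. The disturbance can be repaired at a cost of order $(m^{-r}\eta)^{1/2}$. By optimality the saving cannot exceed the cost, so $\eta\lesssim m^{-r/3}$.

Repairing incentives at a square-root cost, by giving the agent a small share of profit, is a known idea; see Carroll and Meng [14], Dütting, Roughgarden and Talgam-Cohen [15], and [11]. Adaptive partitions and multiscale sums are standard in nonlinear approximation [16]. The contributions here are the use of optimality to bound the complexity of the contract, and the problems showing that the resulting exponents are exact.

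Section 2 gives the model and the repair lemma. Section 3 treats MLRC, and Section 4 treats smooth densities. Two examples follow in Section 5, and Section 6 concludes.

## 2. The model

### 2.1. The principal-agent model

Output $x$ lies in $X=[0,1]$. The action set $A$ is a nonempty compact metric space, and the cost $c:A\to\mathbb R$ is continuous. Action $a$ produces a distribution $F_a$ with density $f(\cdot,a)$ and expectation $E_a$. The map $a\mapsto f(\cdot,a)$ is continuous into $L^1$.

Wages lie in $W$, which is either $[0,\bar w]$ with $\bar w\ge1$ or $[0,\infty)$. The agent's utility $v:W\to\mathbb R$ is continuous, strictly increasing and concave. It is normalized so that
$$v(0)=0,\qquad v(w')-v(w)\ge w'-w\quad(0\le w\le w'\le1).$$
We write $h=v^{-1}$. A contract is a bounded Borel function $s:X\to W$. The expected utilities of the principal and the agent are
$$U(s,a)=E_a[x-s],\qquad V(s,a)=E_a[v(s)]-c(a).$$
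The pair $(s,a)$ is *feasible* if
$$V(s,a)\ge V_0,\qquad a\in\arg\max_{b\in A}V(s,b),$$
where $V_0$ is the reservation utility. The principal gets $0$ if she does not hire. For a class $S$ of contracts, put
$$U^*(S)=\sup\big(\{0\}\cup\{U(s,a): s\in S,\ (s,a)\text{ feasible}\}\big).$$
Let $U^*$ be this value for the class of all contracts, and let $\operatorname{Loss}(S)=U^*-U^*(S)\in[0,1]$.

### 2.2. Contractual functions with $m$ pieces

Consider partitions of $X$ into at most $m$ intervals. We use three classes:

- $PC_m$, the contracts that are constant on each interval of some such partition;
- $PL_m$, the continuous contracts that are affine on each interval of some such partition;
- $PM_m$, the contracts that are monotone on each interval of some such partition.

The class $PL_m$ is that of [3], except that the nodes are not fixed in advance. The class $PM_m$ contains the other two and is used for lower bounds.

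For a parameter $\delta\in(0,1]$, put $\psi(w)=v(w)+\delta w$.

**Lemma 2.1.** *For $w\in W$ and $y\in[0,1]$, the equation $\psi(w')=v(w)+\delta y$ has a unique solution $w'\in W$, and $w'\le w+\delta$.*

*Proof.* The strictly increasing function $\psi(\cdot)-v(w)-\delta y$ equals $\delta(w-y)$ at $w$ and $v(y)-v(w)$ at $y$. So it has a zero $w'$ between $w$ and $y$. If $w'>w$, then $w'\le 1$ and $w'-w\le v(w')-v(w)=\delta(y-w')\le\delta$. ∎

The next lemma is a version of the profit-sharing argument of [14, 15]. Its hypothesis is placed on $\psi(\tilde s)$, so the repair does not change the shape of $\tilde s$.

**Lemma 2.2.** *Let $(s,a)$ be feasible, $z=v(s)+\delta x$ and $\tau\ge0$. Suppose that a contract $\tilde s$ satisfies*
$$E_b[\psi(\tilde s)-z]\le\tau\quad(b\in A),\qquad E_a[\psi(\tilde s)-z]\ge-\tau.\tag{1}$$
*Then $U^*(\{\tilde s\})\ge U(\tilde s,a)-2\tau/\delta$. If $\tilde s$ is affine on each of $m$ intervals, with jumps allowed, the same lower bound holds for $U^*(PL_{2m})$.*

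*Proof.* We may assume $U(\tilde s,a)>2\tau/\delta$. For every $b$,
$$V(\tilde s,b)-\delta U(\tilde s,b)=V(s,b)+E_b[\psi(\tilde s)-z].\tag{2}$$
Let $b$ be a best response to $\tilde s$. Subtract (2) at $a$ from (2) at $b$, and use $V(s,b)\le V(s,a)$ and $V(\tilde s,b)\ge V(\tilde s,a)$. This gives $U(\tilde s,b)\ge U(\tilde s,a)-2\tau/\delta$. Also
$$V(\tilde s,b)\ge V(\tilde s,a)\ge V_0-\tau+\delta U(\tilde s,a)\ge V_0,$$
so $(\tilde s,b)$ is feasible.

For the last assertion, replace each jump by an affine ramp on a short interval. The densities form a compact subset of $L^1$, so they are uniformly integrable. As the ramps shrink, the changes in (1) and in $U(\tilde s,a)$ therefore tend to zero, uniformly in $b$. Apply the first assertion and pass to the limit. ∎

## 3. Contracts under the monotone likelihood ratio condition

We use the following conditions, in which $\rho\ge0$ measures risk aversion and $K\ge1$.

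**(A1)** (MLRC) Any two actions can be labelled $a,b$ so that $f(x,a)f(x',b)\ge f(x',a)f(x,b)$ for all $x<x'$.

**(A2)** The function $h(u)-\rho u^2/2$ is convex on $v(W)$.

**(A3)** $v(1)\le K$, and $h(u)-K\rho u^2/2$ is concave on $[0,v(1)]$.

Define
$$R(m,\rho)=\min\{m^{-1/2},(\rho m^2)^{-1/3}\},$$
where negative powers of $0$ are read as $\infty$.

**Remark 1.** Condition (A1) permits discontinuous densities and unbounded likelihood ratios. Condition (A2) always holds with $\rho=0$, and the normalization of $v$ forces $\rho\le1$. The utilities $w$, $2\sqrt w$, $2\log(1+w)$ and $\exp(1)-\exp(1-w)$ satisfy (A2) and (A3) on $[0,\infty)$, with $\rho=0$, $1/2$, $1/4$ and $\exp(-2)$ respectively and suitable $K$.

**Lemma 3.1.** *Assume (A1) and fix $a$. Let $g$ be a bounded Borel function with $\int_0^tg\,dF_a\ge0$ and $\int_t^1g\,dF_a\ge0$ for all $t$. Suppose also that $g(x)\ge0$ whenever $F_a([0,x])\in\{0,1\}$. Then $E_bg\ge0$ for every $b$.*

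*Proof.* Suppose that $a,b$ are ordered as in (A1); the other case is symmetric. On $Y=\{f(\cdot,a)>0\}$, the ratio $L=f(\cdot,b)/f(\cdot,a)$ is nondecreasing. Each set $\{L>\lambda\}$ is thus the intersection of $Y$ with a right-hand interval, and
$$\int_Yg\,dF_b=\int_0^\infty\int_{\{L>\lambda\}}g\,dF_a\,d\lambda\ge0.$$
If $f(x,a)=0<f(x,b)$, then (A1) gives $f(x',a)=0$ for all $x'>x$, so $g(x)\ge0$. The integral over $X\setminus Y$ is therefore nonnegative too. ∎

The following procedure turns a nearly optimal contract into a piecewise constant one.

**Algorithm 3.2.**

**Step 1. Initialization.** Take $\delta\in(0,1]$ and a feasible pair with $U(s,a)\ge\max\{0,U^*-\delta\}$. Put $u=v(s)$ and $z=u+\delta x$. If $E_az\le2\delta^2$, return $\tilde s=0$. Otherwise let a subscript $I$ denote the $F_a$-mean over an interval $I$, taken as $0$ if $F_a(I)=0$, and put
$$D(I)=\int_I|u-u_I|\,dF_a.$$

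**Step 2. The tails.** Choose $t_0<t_1$ with $\int_0^{t_0}z\,dF_a=\int_{t_1}^1z\,dF_a=\delta^2$.

**Step 3. The sweep.** Start from $t=t_0$. Find the least $t'\in(t,t_1]$ for which $I=[t,t')$ satisfies
$$D(I)+\delta F_a(I)=\delta^2.\tag{3}$$
Call $I$ a *full cell* and continue from $t'$. When there is no such $t'$, let $[t,t_1]$ be the last cell.

**Step 4. The wages.** Return $\tilde s=\psi^{-1}(z_I)$ on each cell $I$, and $\tilde s=0$ outside $[t_0,t_1]$.

**Theorem 3.3.** *Assume (A1) and (A2), and let $\delta\in(0,1]$. Then $\operatorname{Loss}(PC_m)\le6\delta$ and $\operatorname{Loss}(PL_{2m})\le6\delta$ whenever*
$$m\ge3+2\delta^{-1}+\min\{4v(1)\delta^{-2},\,7\rho^{-1/2}\delta^{-3/2}\}.\tag{4}$$
*Consequently $\operatorname{Loss}(PC_m)$ and $\operatorname{Loss}(PL_m)$ are at most $C\,R(m,\rho)$ for all $m$, where $C$ depends only on an upper bound for $v(1)$.*

*Proof.* We may assume $U^*>0$, so that Step 1 has an input. If it returns $\tilde s=0$, then (1) holds with $\tau=2\delta^2$ and $U(\tilde s,a)\ge U(s,a)$, and Lemma 2.2 gives the result. Suppose it does not.

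*The cells.* The left side of (3) is continuous in $t'$, so it is at most $\delta^2$ on every cell. A full cell has $F_a(I)\ge\delta/2$ or $D(I)\ge\delta^2/2$. There are at most $2/\delta$ full cells of the first kind. Let $N$ be the number of the second kind. Since $U(s,a)\ge0$, we have $E_au\le v(E_as)\le v(1)$. As $D(I)\le2\int_Iu\,dF_a$, it follows that
$$N\le4v(1)\delta^{-2}.\tag{5}$$
So the sweep terminates, and $\tilde s$ has at most $3+2/\delta+N$ pieces. Since $z_I=u_I+\delta x_I$, Lemma 2.1 shows that $\tilde s$ is well defined and that $\tilde s\le h(u_I)+\delta$ on $I$.

*Incentives.* Put $g=z-\psi(\tilde s)$. On each tail, $g=z\ge0$ and its integral against $F_a$ is $\delta^2$. On each cell,
$$\int_Ig\,dF_a=0,\qquad\int_I|g|\,dF_a\le D(I)+\delta F_a(I)\le\delta^2.$$
Moreover $0<F_a([0,x])<1$ on $[t_0,t_1]$. Hence Lemma 3.1 applies and $E_bg\ge0$ for every $b$. Since $E_ag=2\delta^2$, condition (1) holds with $\tau=2\delta^2$.

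*Profit.* Let $G=\sum_I\int_I(h(u)-h(u_I))\,dF_a\ge0$. The bound on $\tilde s$ gives $U(\tilde s,a)\ge U(s,a)+G-\delta$. By Lemma 2.2,
$$U^*\ge U^*(\{\tilde s\})\ge U(\tilde s,a)-4\delta\ge U^*+G-6\delta.$$
This bounds the loss by $6\delta$, and Lemma 2.2 gives the same bound for continuous contracts with twice as many pieces. It also shows that $G\le6\delta$.

*A second count.* Sum over the $N$ cells of the second kind. By (A2) and two applications of the Cauchy-Schwarz inequality,
$$G\ge\frac\rho2\sum\frac{D(I)^2}{F_a(I)}\ge\frac{\rho\delta^4}8\sum\frac1{F_a(I)}\ge\frac{\rho\delta^4N^2}8.$$
Therefore $N\le7\rho^{-1/2}\delta^{-3/2}$. Together with (5), this proves the first assertion.

Since $\rho\le1$, the right side of (4) is at most $C\min\{\delta^{-2},\rho^{-1/2}\delta^{-3/2}\}$. For the second assertion, take $\delta$ to be a large constant times $R(m,\rho)$. If this exceeds $1$, the bound is trivial. ∎

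The bound is sharp in both $m$ and $\rho$, even when each piece may be an arbitrary monotone function.

**Theorem 3.4.** *Let $W$ and $v$ satisfy (A3). For every $m$ there is a problem with these wages and this utility that satisfies (A1) and has*
$$\operatorname{Loss}(PM_m)\ge\gamma R(m,\rho),$$
*where $\gamma>0$ depends only on $K$.*

*Proof.* Let $\epsilon\in(0,1/4]$ be a small constant, fixed at the end. Implied constants depend only on $K$. Put
$$k=4m,\qquad\alpha=\epsilon\min\{1,(\rho^2k)^{-1/3}\},\qquad\delta=\sqrt{\alpha/k}=\sqrt\epsilon\,R(k,\rho).$$
Then $\delta^2\le\sqrt\epsilon\,\delta$ and $\rho\alpha^2=\rho\alpha^{3/2}k^{1/2}\delta\le\sqrt\epsilon\,\delta$.

*The problem.* Parametrize $X_0=[0,1-\delta^2)$ by $x=(1-\delta^2)y$, and $X_1=[1-\delta^2,1]$ by $x=1-\delta^2+\delta^2t$. Put
$$\ell(y)=2y-1,\qquad\omega(t)=\tfrac12-\tfrac12\min\{t,\tfrac12\},\qquad Z=1+15\int_0^1\omega\,dt>4.$$
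The actions are as follows.

| Action | Density on $X_0$, in $dy$ | Density on $X_1$, in $dt$ |
|---|---|---|
| $a_0$ | $1-\ell(y)/2$ | $0$ |
| $a_1$ | $1/Z$ | $15\omega(t)/Z$ |
| $a^*$ | $(1+\delta\ell(y))/16$ | $15/16$ |
| $b_\theta$, $0\le\theta\le\frac12$ | $0$ | $\mathbf 1_{\{t\ge\theta\}}/(1-\theta)$ |

They satisfy (A1) in the order listed, with $\theta$ increasing. For the pair $a_1,a^*$, this holds because $1+\delta\ell\le2\le1/\omega$ and both $1+\delta\ell$ and $1/\omega$ are nondecreasing. The other pairs follow by inspection.

Let $u^\circ=v(1/2)$. Define $u^*=0$ on $X_0$ and $u^*=u^\circ+\alpha\cos2\pi kt$ on $X_1$. The normalization of $v$ gives $0\le u^*\le v(1)$. Set
$$s^*=h(u^*),\qquad c(b)=E_bu^*,\qquad V_0=0.$$
Then $(s^*,a^*)$ is feasible.

By convexity and (A3), $\lambda=h'(u^\circ)$ exists and lies in $[1/(2K),1]$. On $X_1$,
$$0\le s^*-\tfrac12-\lambda\alpha\cos2\pi kt\le K\sqrt\epsilon\,\delta.\tag{6}$$
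Every density in the last column is monotone and at most $2$, so its integral against $\alpha\cos2\pi kt$ is $O(\alpha/k)=O(\delta^2)$. Since $\int_0^1y\ell(y)\,dy=1/6$, we obtain
$$U(s^*,a^*)=\tfrac12+\tfrac\delta{96}+O(\sqrt\epsilon\,\delta),\qquad U(s^*,b)=\tfrac12+O(\sqrt\epsilon\,\delta)\quad(b=a_1,b_\theta).\tag{7}$$
Under $a_0$, every contract gives profit at most $E_{a_0}x\le5/12$.

*Other contracts.* Let $(s,b)$ be feasible with $b\ne a_0$. Put $e=v(s)-u^*$, so that $b$ maximizes $E_be$. On $X_0$ we have $e\ge0$; let $P=\int_{X_0}e\,dy$. There the density of $a_0$ exceeds that of $b$ by at least $1/4$. So $E_be\ge E_{a_0}e$ implies $\int_{X_1}e\,dF_b\ge P/4$.

Convexity and (6) give $s-s^*\ge\lambda e-K\sqrt\epsilon\,\delta$ on $X_1$, while $s\ge s^*$ on $X_0$. Hence
$$U(s,b)\le U(s^*,b)+K\sqrt\epsilon\,\delta-\lambda P/4.\tag{8}$$

*Contracts with $m$ pieces that induce $a^*$.* Suppose now that $b=a^*$ and $s\in PM_m$. We show that $P$ is at least a constant times $\delta$. Put
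$$\mu=E_{a^*}e,\qquad H(\theta)=\int_\theta^1(e-\mu)\,dt.$$
The incentive constraint for $b_\theta$ says that $H(\theta)\le0$ on $[0,\frac12]$. The definition of $\mu$ and the constraint for $a_1$ read
$$\int_{X_0}(1+\delta\ell)(e-\mu)\,dy+15\int_{X_1}(e-\mu)\,dt=0,$$
$$\int_{X_0}(e-\mu)\,dy+15\int_{X_1}\omega\,(e-\mu)\,dt\le0.$$
Subtract, and use $\int\ell\,dy=0$, $\ell\le1$ and $1-\omega(t)=\frac12+\frac12\min\{t,\frac12\}$. This yields
$$0\le\delta P+\frac{15}2\Big(H(0)+\int_0^{1/2}H\,d\theta\Big)\le\delta P-\frac{15}2\int_0^{1/2}|H|\,d\theta.\tag{9}$$

On the other hand,
$$H(\theta)=Q(\theta)+\frac\alpha{2\pi k}\sin2\pi k\theta,\qquad Q(\theta)=\int_\theta^1(v(s)-u^\circ-\mu)\,dt.$$
The interval $[0,\frac12]$ consists of $2m$ periods of the sine. On at least $m$ of them $s$ is monotone, so that $Q$ is convex or concave.

The $L^1(0,1)$ distance $\gamma_0$ from $\sin2\pi t$ to the set of convex or concave functions is positive. Indeed, take a smooth nonzero $\chi\ge0$ supported in $(0,\frac12)$. Then $\chi''$ has nonnegative integral against every convex function and negative integral against $\sin2\pi t$. For concave functions, use $(\frac12,1)$ and reverse the signs. After rescaling,
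$$\int_0^{1/2}|H|\,d\theta\ge m\,\frac{\gamma_0\alpha}{2\pi k^2}=\frac{\gamma_0\delta^2}{8\pi}.$$
By (9), $P\ge\gamma_1\delta$ for an absolute constant $\gamma_1>0$.

Combining this with (7) and (8) gives
$$\operatorname{Loss}(PM_m)\ge\Big(\min\Big\{\frac1{96},\frac{\gamma_1}{8K}\Big\}-O(\sqrt\epsilon)\Big)\delta.$$
Fix $\epsilon$ small enough in terms of $K$, and note that $R(4m,\rho)\ge R(m,\rho)/4$. ∎

**Remark 2.** If $W$ is bounded, the densities in Theorem 3.4 can be made positive and smooth. Pass the output through a narrow Gaussian kernel normalized on $[0,1]$, and keep the formula $c(b)=E_bu^*$. This preserves (A1), because a composition of kernels that are totally positive of order two is again such a kernel [18]. All inequalities in the proof change by arbitrarily small amounts, uniformly in $s$.

## 4. Contracts for smooth densities

In this section MLRC is not assumed. Fix an integer $r\ge1$ and a constant $K$, and assume instead:

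**(A4)** $W=[0,\bar w]$, $v\in C^3(W)$, and $v'>0>v''$ on $W$.

**(A5)** Each $f(\cdot,a)$ is of class $C^r$, with $f\ge1/K$ and $|\partial_x^if|\le K$ for $0\le i\le r$.

The letters $C$ and $\gamma$ denote positive constants depending only on $v,\bar w,r,K$, and $\|\cdot\|$ is the norm of $L^2(X,dx)$. By (A4), $\gamma\le h''\le C$. The inverse $\Phi$ of $w\mapsto1/v'(w)$ is increasing and of class $C^2$, and $h=\Phi\circ h'$. Put
$$\delta_j=2^{-2rj/3},\qquad S_m^0=PC_m,\qquad S_m^1=PL_m,\qquad\sigma_d=\min\{r/3,d+1\}.$$

Given an action $a$, call a function $g$ *balanced* on an interval $I$ if $\int_Igp\,dF_a=0$ for every polynomial $p$ of degree less than $r$. By (A5), the ratios $f(\cdot,b)/f(\cdot,a)$ are uniformly bounded in $C^r$. Suppose that $g$ is balanced on every cell of a partition into intervals of length at most $2^{-j}$. Subtracting a Taylor polynomial of the ratio on each cell gives
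$$|E_bg|\le C2^{-rj}\|g\|\qquad(b\in A).\tag{10}$$

The first lemma is a regularity estimate for nearly optimal contracts. It needs no constraint qualification for the agent's incentive constraints.

**Lemma 4.1.** *Assume (A4) and (A5). Let $(s,a)$ be feasible with $U(s,a)\ge U^*-\delta_J$, and put $u=v(s)$. For $0\le j\le J$, let $u_j$ minimize $E_ah(\hat u)$ over all $\hat u:X\to v(W)$ such that $\hat u-u$ is balanced on every dyadic interval of length $2^{-j}$. Then:*

*(i) on each such interval, $q_j=h'(u_j)$ is piecewise polynomial of degree less than $r$, with at most $2r$ pieces;*

*(ii) $\|u-u_j\|\le C2^{-rj/3}$.*

*Proof.* A minimizer exists by convexity and weak compactness in $L^2$.

(i) The minimization splits over the dyadic intervals. On one of them, the vectors $(\int x^i\hat u\,dF_a)_{0\le i<r}$, for $\hat u$ with values in $v(W)$, form a compact convex set. The minimal cost is a finite convex function on this set.

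If the vector of $u$ is an interior point, a subgradient there gives a polynomial $p$ of degree less than $r$ such that $u_j$ minimizes $h(\hat u)-p\hat u$ pointwise almost everywhere. Then $q_j$ is $p$ truncated to the range of $h'$. Otherwise a supporting hyperplane gives a nonzero $p$ of degree less than $r$ such that $u_j=v(\bar w)$ where $p>0$ and $u_j=0$ where $p<0$, almost everywhere. In both cases (i) holds after a change on a null set.

(ii) Put $\eta=\|u-u_j\|$ and $G=E_a[h(u)-h(u_j)]$. Since $u$ is admissible in the minimization, strong convexity gives $G\ge\gamma\eta^2$.

Take $\delta=\delta_j$ and $\tilde s=\psi^{-1}(u_j+\delta x)$. By (10), condition (1) holds with $\tau=C\delta_j^{3/2}\eta$. Lemmas 2.1 and 2.2 give
$$U^*\ge U(s,a)+G-\delta_j-C\delta_j^{1/2}\eta.$$
Thus $\gamma\eta^2\le2\delta_j+C\delta_j^{1/2}\eta$, and so $\eta\le C\delta_j^{1/2}$. ∎

The next lemma is classical in the theory of moments [17]. We include its proof.

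**Lemma 4.2.** *Assume (A5) and fix $a$. Let $z^-\le z\le z^+$ be bounded Borel functions on an interval $I$. Then $I$ can be split into at most $r+1$ intervals, and one of $z^\pm$ chosen on each, so that the resulting function $\tilde z$ has $\tilde z-z$ balanced on $I$.*

*Proof.* The vectors $(\int_Ix^i\hat z\,dF_a)_{0\le i\le r}$ with $z^-\le\hat z\le z^+$ form a compact convex set. Choose $\tilde z$ to maximize the last coordinate, subject to the other coordinates being those of $z$. Its vector is not an interior point. Hence there is a nonzero polynomial $p$ of degree at most $r$ for which $\tilde z$ maximizes $\int_Ip\hat z\,dF_a$. Almost everywhere, $\tilde z=z^+$ where $p>0$ and $\tilde z=z^-$ where $p<0$. ∎

**Theorem 4.3.** *Assume (A4) and (A5), and let $d\in\{0,1\}$. If $r\ne3(d+1)$, then for all $m$,*
$$\operatorname{Loss}(S_m^d)\le Cm^{-2\sigma_d}.$$
*If $r=3(d+1)$, the same bound holds with an additional factor $\log^8(2m)$.*

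*Proof.* We may assume $U^*>0$. Fix $J$, put $n=2^J$, and take $s,a,u,u_j,q_j$ as in Lemma 4.1. Let $s_J=h(u_J)=\Phi(q_J)$. Put $\nu=r/(3d+3)$ and
$$(n',\zeta)=\begin{cases}(n,\ n^{-\sigma_d}),&\nu\ne1,\\ ((J+1)n,\ (J+1)^2n^{-\sigma_d}),&\nu=1.\end{cases}$$
We construct a contract with $Cn'$ pieces and loss at most $C\zeta^2$. We may assume $\zeta\le1$. Note that $n^{-r}\le\zeta^3$.

*Approximation of $s_J$.* Put $\Delta_0=q_0$ and $\Delta_j=q_j-q_{j-1}$. By Lemma 4.1, $\Delta_j$ is piecewise polynomial of degree less than $r$ on a refinement of the dyadic partition of level $j$ with at most $C2^j$ pieces. Moreover $|\Delta_j|\le C$ and $\|\Delta_j\|\le C2^{-rj/3}$.

Let $M_j$ be the step function equal to $\sup|\Delta_j|$ on each piece. Equivalence of norms on polynomials of bounded degree gives $\|M_j\|\le C2^{-rj/3}$. Since $M_j\le C$, we also have $\|M_j\|_{L^4}\le C2^{-rj/6}$.

Divide each piece of $\Delta_j$ into $N_j$ equal parts, with $N_j$ chosen below. Let $\mathcal P$ be the common refinement over $0\le j\le J$. It has at most $C\sum2^jN_j$ cells, each of length at most $1/n$, and $q_J$ is a polynomial on each cell. Put $e_i=\sum_jM_jN_j^{-i}$ for $i=1,2$. Markov's inequality for polynomials gives $|I|^i|q_J^{(i)}|\le Ce_i$ on each $I\in\mathcal P$. By the chain rule,
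$$|I|\,|s_J'|\le Ce_1,\qquad|I|^2|s_J''|\le C(e_2+e_1^2).$$

On each cell let $\hat s$ be the Taylor polynomial of $s_J$ of degree $d$ at the midpoint. Then $|s_J-\hat s|\le e$, where $e=Ce_1$ if $d=0$ and $e=C(e_2+e_1^2)$ if $d=1$. The function $e$ is constant on cells. Using $\|e_1^2\|=\|e_1\|_{L^4}^2$, we obtain in both cases
$$\|e\|\le C\Big(\sum_{j=0}^J\big(2^{-\nu j}/N_j\big)^{(d+1)/2}\Big)^2.\tag{11}$$

Let $\theta=(1+\nu)/2$ and choose $N_j$ as follows.

- If $\nu\le1$, take $N_j=\lceil2^{\theta(J-j)}\rceil$. Then $2^{-\nu j}/N_j\le2^{-\nu J}2^{-(\theta-\nu)(J-j)}$.
- If $\nu>1$, take $N_j=\lceil2^{J-\theta j}\rceil$. Then $2^{-\nu j}/N_j\le2^{-J}2^{-(\nu-\theta)j}$.

For $\nu\ne1$, the sum in (11) and $\sum2^jN_j$ are bounded by geometric sums. For $\nu=1$, each has $J+1$ equal terms. In every case, $\mathcal P$ has at most $Cn'$ cells and $\|e\|\le C\zeta$.

*The contract.* Take $\delta=\zeta^2$ and $z_J=u_J+\delta x$. The contract $\bar s=\psi^{-1}(z_J)$ satisfies $v(\bar s)-v(s_J)=\delta(x-\bar s)$, so $|\bar s-s_J|\le C_1\delta$ for a constant $C_1$. Let $s^\pm$ be $\hat s\pm(e+C_1\delta)$, truncated to $W$. Then
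$$\psi(s^-)\le z_J\le\psi(s^+).$$
Apply Lemma 4.2 on every cell. We obtain a contract $\tilde s$ that switches between $s^-$ and $s^+$ at most $r$ times per cell, with $\psi(\tilde s)-z_J$ balanced on each cell. It has at most $Cn'$ pieces of degree at most $d$, and $\|\tilde s-s_J\|\le C\zeta$.

*Incentives.* With $z=u+\delta x$, write $\psi(\tilde s)-z=(\psi(\tilde s)-z_J)+(u_J-u)$. Applying (10) to both terms gives
$$|E_b[\psi(\tilde s)-z]|\le Cn^{-r}(\zeta+n^{-r/3})\le C\delta^2\qquad(b\in A).$$

*Profit.* Since $h''\le C$,
$$\tilde s-s_J\le q_J\,(v(\tilde s)-u_J)+C(\tilde s-s_J)^2,\qquad v(\tilde s)-u_J=(\psi(\tilde s)-z_J)+\delta(x-\tilde s).$$
On each cell $q_J$ is a polynomial of degree less than $r$, so $E_a[q_J(\psi(\tilde s)-z_J)]=0$. Therefore
$$E_a\tilde s\le E_as_J+C\delta\le E_as+C\delta.$$
Since $\delta_J\le\delta$, Lemma 2.2 bounds the loss by $C\zeta^2$. For $d=1$, its last assertion supplies continuity.

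Finally, choose the largest $J$ for which the bound $Cn'$ on the number of pieces is at most $m$. The finitely many $m$ for which there is no such $J$ are covered by enlarging $C$. ∎

For the converse, we construct problems whose optimal contracts are as rough as Lemma 4.1 allows.

Let $X_0=[0,\frac13]$ and $X_1=[\frac23,1]$. Fix a smooth function $g$ with $g(1-x)=-g(x)$, $g=\frac12$ on $X_1$, and $g'>0$ on $(\frac13,\frac23)$. Then $\int xg\,dx\ge\frac19$. Fix a smooth $\varphi$ supported in $X_0$ with $|\varphi|\le1$, $\int\varphi\,dx=0$ and $\int x\varphi\,dx>0$.

Let $\epsilon\in(0,\frac14]$, and let $j_0$ be the least index with $\delta_{j_0}\le\epsilon$. For $j\ge j_0$, take numbers $\alpha_j\ge0$ and smooth functions $o_j$ supported in $X_1$ such that
$$\sum_j\alpha_j\le\epsilon,\qquad\int o_j\,dx=0,\qquad|o_j^{(i)}|\le2^{ij}\quad(0\le i\le r).\tag{12}$$
Put $\varphi_j=\delta_j\varphi+\delta_j^{3/2}o_j$ and $\varphi_\infty=0$. The action set consists of an isolated action $a_0$ and the compact set $\{j_0,j_0+1,\dots,\infty\}$, with
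$$f(\cdot,a_0)=1-g,\qquad f(\cdot,j)=1-\varphi_j.$$
These densities satisfy (A5) with a constant $K_0(r)$. Finally, let $\lambda=2/v'(1/20)$ and define
$$p^*=\lambda g+\sum_j\alpha_j\delta_j^{1/2}o_j,\qquad u^*(x)=\arg\min_{u\in v(W)}\{h(u)-p^*(x)u\},$$
$$s^*=h(u^*),\qquad c(b)=E_bu^*-E_{a_0}u^*,\qquad V_0=0.$$

**Lemma 4.4.** *Assume (A4), and let $\epsilon$ be small enough in terms of $v,\bar w,r$. For every choice satisfying (12), the pair $(s^*,\infty)$ is optimal, and every nonempty class $S$ of contracts satisfies*
$$\operatorname{Loss}(S)\ge\gamma\inf_{s\in S}\|s-s^*\|^2.$$

*Proof.* Constants in this proof do not depend on $\epsilon$, and integrals are with respect to $dx$. We have $s^*=0$ on $X_0$. For small $\epsilon$, we also have $s^*=\Phi(p^*)$ on $X_1$ and $s^*\le\frac1{18}$ everywhere. The agent is indifferent among all actions under $s^*$, so $(s^*,\infty)$ is feasible, with profit at least $\frac49$.

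It suffices to prove that
$$\Gamma:=U(s^*,\infty)-U(s,b)\ge\gamma\|s-s^*\|^2$$
for every feasible $(s,b)$. Both action $a_0$ and declining to hire give profit at most $\frac7{18}$. As $W$ is bounded, these cases are settled.

Let $b=n\in\{j_0,\dots,\infty\}$, with $\delta_\infty=0$. Put
$$e=v(s)-u^*,\qquad P=\int_{X_0}e,\qquad\eta=\|e\|,\qquad T=P+\delta_n^{1/2}\eta.$$
Since $e\ge0$ on $X_0$, we have $\int|\varphi_ne|\le\delta_nT\le\epsilon T$. Also
$$\Gamma=\int\varphi_n(x-s^*)+\int(s-s^*)-\int\varphi_n(s-s^*).$$
The first term equals $\delta_n\int x\varphi+O(\delta_n^{3/2})$, which is at least $\gamma\delta_n$ for small $\epsilon$. The last integral is at most $C\epsilon T$ in absolute value.

For the middle term, use $s-s^*\ge h'(u^*)e+\gamma e^2$. The definition of $u^*$ gives $(h'(u^*)-p^*)e\ge0$ everywhere, and $h'(u^*)-p^*\ge\lambda/2$ on $X_0$. Hence
$$\Gamma\ge\gamma(\delta_n+P+\eta^2)+\int p^*e-C\epsilon T.\tag{13}$$

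It remains to bound $\int p^*e$. Action $n$ maximizes $E_be$. Comparison with $a_0$ gives
$$\int ge\ge\int\varphi_ne\ge-\epsilon T.$$
For $j<n$, comparison with action $j$ gives $\int\varphi_je\ge\int\varphi_ne\ge-\delta_nT$. Dividing by $\delta_j\ge\delta_n$,
$$\delta_j^{1/2}\int o_je\ge-P-T\ge-2T.$$
For $j\ge n$, we have directly $\delta_j^{1/2}\int o_je\ge-\delta_n^{1/2}\eta\ge-T$. By (12), it follows that $\int p^*e\ge-(\lambda+2)\epsilon T$.

Since $T\le\delta_n+P+\eta^2$, inequality (13) gives $\Gamma\ge\gamma\eta^2/2$ for small $\epsilon$. Finally, $\|s-s^*\|\le C\eta$. ∎

**Theorem 4.5.** *Let $W$ and $v$ satisfy (A4), and let $K\ge K_0(r)$.*

*(i) For every $m$ there is a problem satisfying (A5) in which $\operatorname{Loss}(PM_m)\ge\gamma m^{-2r/3}$ and*
$$\operatorname{Loss}(S_m^d)\ge\gamma m^{-2\sigma_d}\qquad(d=0,1).$$

*(ii) There is a single problem satisfying (A5) in which these bounds hold for all $m$, after division of their right sides by $\log^C(2m)$.*

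*Proof.* Fix $\epsilon$ as in Lemma 4.4. We bound the distance from $s^*$ to each class.

*The smooth part.* Just to the left of $\frac23$, we have $s^*=\Phi(\lambda g)$. Its derivative is positive and tends to $0$ at $\frac23$. So there is a fixed interval on which $|(s^*)'|$ and $|(s^*)''|$ are both at least $\gamma$.

On a subinterval of length $l$, the squared $L^2$ distance from $s^*$ to polynomials of degree at most $d$ is at least $\gamma l^{2d+3}$. To see this, take differences of order $d+1$ with step $l/(d+2)$, square, and integrate. Summing over at most $m$ pieces and using convexity of $l^{2d+3}$ gives
$$\|s-s^*\|^2\ge\gamma m^{-2(d+1)}\qquad(s\in S_m^d).\tag{14}$$

*The oscillating part.* Fix a smooth nonzero function $\beta$, supported in $(0,1)$, with mean zero and $|\beta^{(i)}|\le1$ for $0\le i\le r$. The monotone functions form a closed subset of $L^2(0,1)$, so $\beta$ has positive distance from them.

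Choose disjoint, possibly empty, intervals $Y_j\subset X_1$. Call a dyadic interval $[i2^{-j},(i+1)2^{-j}]\subset Y_j$ a *block* of $Y_j$. Put $o_j(x)=\beta(2^jx-i)$ on each block, and $o_j=0$ elsewhere. On such a block,
$$1/v'(s^*)=\lambda/2+\alpha_j\delta_j^{1/2}\beta(2^jx-i).$$
The function $1/v'$ is increasing and Lipschitz. So any block on which $s$ is monotone contributes at least $\gamma\alpha_j^2\delta_j2^{-j}$ to $\|s-s^*\|^2$. If $Y_j$ has at least $2m$ blocks, then
$$\|s-s^*\|^2\ge\gamma\,\alpha_j^2\,2^{-2rj/3}\,m2^{-j}\qquad(s\in PM_m).\tag{15}$$

For (i), let $j\ge j_0$ be the least index with $2^j/3\ge2m+2$. Take $Y_j=X_1$ and $\alpha_j=\epsilon$, with all other $Y_i$ empty and all other $\alpha_i$ zero. Then $2^j\le Cm$, and the right side of (15) is at least $\gamma m^{-2r/3}$.

For (ii), take $|Y_j|=1/(6j^2)$ and $\alpha_j=\epsilon/(2j^2)$ for all $j\ge j_0$. Given $m$, let $j\ge j_0$ be the least index with $2^j/(6j^2)\ge2m+2$. Then $j\le C\log(2m)$ and $2^j\le Cm\log^2(2m)$. The right side of (15) is therefore at least $\gamma m^{-2r/3}\log^{-C}(2m)$.

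Both assertions now follow from (14), (15) and Lemma 4.4. ∎

## 5. Examples

**Example 1.** Example 4 of [3] uses exponential utility and the distribution function $x\exp(a(x-1))$. Restrict wages to $[0,1]$ and actions to a compact interval in $[0,\infty)$. Then (A4) holds after normalization, and (A5) holds for every $r$. Theorem 4.3 with $r=7$ gives
$$\operatorname{Loss}(PC_m)=O(m^{-2}),\qquad\operatorname{Loss}(PL_m)=O(m^{-4}).$$
The constants are the same for every reservation utility and every continuous cost function. This includes nonconvex costs, for which the first-order approach may fail.

The piecewise constant values reported in [3] converge more slowly than $m^{-2}$. In Example 5 there, the gaps for $m=8,60,100$ are $0.0616$, $0.0083$ and $0.0050$, all close to $1/(2m)$. Those computations also replace the output distribution by a discrete one, so they measure a different quantity from $\operatorname{Loss}(PC_m)$.

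**Example 2.** MLRC in Theorem 3.3 cannot be weakened to first-order stochastic dominance, even with two actions and positive densities. Assume (A4), and take $j$ and $o_j$ as in the proof of Theorem 4.5(i). Keep only the actions $a_0$ and $\infty$. Replace $g$ by $\tilde g=g+\epsilon o_j$ and $p^*$ by $\lambda\tilde g$, and define $u^*,s^*,c$ as before. Since $\int_0^x\tilde g\le0$ for all $x$, action $\infty$ dominates $a_0$.

For small fixed $\epsilon$, action $a_0$ again loses a constant amount of profit. If $s$ induces $\infty$, then $e=v(s)-u^*$ satisfies $\int\tilde ge\ge0$, so
$$\int(s-s^*)\ge\int p^*e+\gamma\|e\|^2\ge\gamma\|e\|^2.$$
The oscillation of $p^*$ now has amplitude independent of $j$. The argument for (15) thus bounds $\operatorname{Loss}(PM_m)$ below by a positive constant independent of $m$.

## 6. Conclusions

For the model of Section 2, with free nodes and exact incentive compatibility, we have proved the following.

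1. Under MLRC and the curvature conditions (A2) and (A3), the worst-case loss with $m$ pieces has order $\min\{m^{-1/2},(\rho m^2)^{-1/3}\}$. Constant pieces attain this order, and arbitrary monotone pieces cannot improve it.
2. Under (A4) and (A5), with $K\ge K_0(r)$, the worst-case exponent is $2\min\{r/3,1\}$ for constant pieces and $2\min\{r/3,2\}$ for linear pieces. A single problem attains both exponents.
3. First-order stochastic dominance alone gives no uniform bound on the number of pieces.

These results bound the size of a good contract. They do not bound the time needed to find one, since the constructions start from a nearly optimal pair. We have not decided whether a logarithmic factor is needed at $r=3$ and $r=6$, or whether one problem can attain the exponent of Theorem 3.4 for all $m$.
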